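\documentclass[reprint,onecolumn,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\diam}{\operatorname{diam}}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Detecting hyperbolic geometry in clustered networks:\\ weighted triangles that communities cannot explain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The number of triangles in a network, each weighted by the inverse product of its degrees, is bounded in inhomogeneous random graphs and linear in geometric inhomogeneous random graphs (GIRGs). It is also linear when the network merely contains small households, and separating such clustering from geometry was left as an open problem. We introduce \emph{residual weighted triangles} $W_s$, a polynomial-time statistic that disregards the triangles explained by communities of at most $s$ vertices. The original statistic is $W_2$. We prove that $W_s$ has bounded mean in scale-free inhomogeneous random graphs with arbitrary households of size at most $s$, and in a class of models with independently placed overlapping communities of that size. In GIRGs with $n$ vertices, degree exponent $\tau\in(2,3)$, decay parameter $\gamma>1$ and fixed dimension $d\ge2$, it has order $ns^{-1/d}$ for all $s$ up to a small multiple of $n$. For $d=1$ the same holds up to a power of $\log s$, which we determine for threshold hyperbolic random graphs. Geometry can thus be distinguished from these clustered models even when their communities contain $n/\mathrm{polylog}(n)$ vertices.
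\end{abstract}
\maketitle

\section{Introduction}

Many networks have both heavy-tailed degrees and a large number of triangles. A latent geometry accounts for the two features at once. In the hyperbolic random graph~\cite{krioukov2010}, and in the more general geometric inhomogeneous random graph (GIRG)~\cite{bringmann}, vertices connect because they are popular or because they are close. Positions are rarely observed, so one would like to decide from the edges alone whether a geometry is present.

Triangles are the usual evidence~\cite{krioukov2016,bubeck}. Michielan, Litvak and Stegehuis~\cite{mls} pointed out that hubs can mask this evidence, and proposed to divide each triangle by the product of its three degrees. Their main result is that the resulting sum $W$ stays bounded in the inhomogeneous random graph (IRG) and grows linearly in the GIRG. Later work uses related statistics to find a small geometric part in an IRG~\cite{bet}, to detect weak geometry~\cite{weak}, and to infer the dimension~\cite{friedrich}. In these works, the non-geometric benchmark has independent edges given the weights.

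Clustering has other sources, however. Some sparse models with independent edges are clustered without being geometric~\cite{aliakbarisani,catanzaro}. More simply, people belong to households and teams, which create triangles of low degree~\cite{ma,ball,hcm,deijfen}. The authors of~\cite{mls} found $W$ to be linear in all four of their data sets. They expected the same in household models, and asked how such models can be told apart from geometric ones. Recent work on communities in scale-free geometric graphs~\cite{bernard} treats a different question, as the positions are observed there.

In this paper we answer the question of~\cite{mls} for households and for a class of overlapping communities. We define statistics $W=W_2\ge W_3\ge\cdots$, where $W_s$ counts only what remains after the best fractional assignment of the edges to communities of size at most $s$. Our theorem contains the result of~\cite{mls} as the case $s=2$ and strengthens both of its halves. On the non-geometric side, $W_s$ stays bounded whatever happens inside the households. On the geometric side, we find the order of $W_s$ for all $s$ up to a small multiple of $n$, apart from a logarithmic gap for soft connections in dimension one.

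The statistic combines several existing ideas. Cutting triangles instead of edges is the basis of motif clustering~\cite{benson}, and degree-weighted triangles are used to decompose networks in~\cite{basu}. Assigning edges to communities follows~\cite{ahn}, and our linear program is a variant of the spreading metrics of~\cite{even}. Upper bounds on edge cuts in GIRGs, obtained by cutting along a grid, appear in~\cite{bringmann}. Here we also need lower bounds that hold for every assignment.

\paragraph*{Notation.}
The vertex set is $V=\{1,\dots,n\}$, and $d_i$ is the degree of $i$. An event holds with high probability (w.h.p.) if its probability tends to one as $n\to\infty$. The positive constants $c,C$ depend only on the fixed model parameters, never on $n$ or $s$, and may change between occurrences. We write $a\asymp b$ if $cb\le a\le Cb$, and $\|\cdot\|$ is the maximum norm on $\mathbb{R}^V$.

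\section{Models}

Fix $\tau\in(2,3)$, $h_0>0$ and a constant $K\ge2$, and put $\eta=(\tau-2)/4$. Vertex $i$ has a weight $h_i\ge h_0$. We treat the weights as given and assume that
\begin{equation}\label{eq:weights}
\frac{t^{1-\tau}}{K}\le\frac{\#\{i:h_i\ge t\}}{n}\le Kt^{1-\tau}\quad(h_0\le t\le\sqrt n),
\qquad \sum_{i:\,h_i>\sqrt n}h_i\le n^{1-\eta}.
\end{equation}
Independent Pareto weights, as in~\cite{mls}, satisfy~\eqref{eq:weights} w.h.p.\ for a suitable $K$. This follows from Chernoff's bound at dyadic values of $t$ and from Markov's inequality, since the last sum has mean $O(n^{1-2\eta})$. For random weights, our results apply conditionally on them.

In the \emph{GIRG}, the vertices receive independent uniform positions $x_i$ on the $d$-dimensional torus of volume $n$, with maximum-norm distance $|\cdot|$. Put $t_{ij}=|x_i-x_j|^d$. Given the positions, edges are independent, with probabilities $p_{ij}=p(h_i,h_j,x_i,x_j)$ such that
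\begin{equation}\label{eq:girg}
K^{-1}\ind\{t_{ij}\le h_ih_j/K\}\le p_{ij}\le\min(1,Kh_ih_j/t_{ij})^\gamma .
\end{equation}
Here $d\ge1$ and $\gamma\in(1,\infty]$ are fixed. For $\gamma=\infty$ the right-hand side means $\ind\{t_{ij}\le Kh_ih_j\}$. After rescaling the torus, this includes the model of~\cite{mls}. Hyperbolic random graphs with temperature below one are of this form with $d=1$, and the threshold version has $\gamma=\infty$~\cite{bringmann}.

Our non-geometric benchmark is a union of \emph{layers}, $G=F_0\cup F_1\cup\dots\cup F_m$, where $m$ may depend on $n$. The connected components of the layers are the \emph{communities}. Let $\sigma$ be the maximum of $2$ and the size of the largest community. The layer $F_0$ is an arbitrary fixed graph, and its components are the households. The other layers are random. With $\deg_a$ denoting degrees in $F_a$, define for $i\ne j$
\[
A_a(i,j)=\P(ij\in F_a),\qquad B_a(i,j)=\E\sum_{k:\ ik,jk\in F_a}\frac1{\deg_a(k)} .
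\]
We call $G$ a \emph{community model} in either of two cases.

(I) The weights satisfy~\eqref{eq:weights}, the layers are independent, and for all $i\neq j$
\begin{equation}\label{eq:layers}
\sum_{a\ge1}\big[A_a(i,j)+B_a(i,j)\big]\le\frac{Kh_ih_j}{n},\qquad
\sum_{a\ge1}\P(\deg_a(i)\ge1)\ge\frac{h_i}{K}.
\end{equation}
The first condition says that the random layers favor no particular pair of vertices, and the second that the weights reflect the degrees.

(II) The random layers form a configuration model. Vertex $i$ has $h_i\ge0$ half-edges, and these are paired uniformly. Each pair of half-edges at distinct vertices defines a layer, which is the corresponding edge if the pair is formed and is empty otherwise. Instead of~\eqref{eq:weights}, we only require that $\sum_ih_i\le Kn$ and that at least $n/K$ of the $h_i$ are nonzero.

Case (II) covers household and hierarchical configuration models~\cite{ball,hcm} with such degrees, after loops and multiple edges are erased. Case (I) covers the following examples, for suitable $K$ and with any households added.
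\begin{itemize}
\item The IRG, with edge probabilities $\min(1,h_ih_j/(\mu n))$ and $\mu$ the average weight. Each potential edge is its own layer, so $B_a=0$ for $a\geq1$. Without households, $\sigma=2$.
\item The random intersection graph~\cite{deijfen}, in which $i$ joins each of $n$ groups independently with probability $h_i/n$, and each group forms a clique. Here $B_a\le A_a=h_ih_j/n^2$, and w.h.p.\ no group has more than $\log n$ members.
\item Either of these, together with a bounded number of arbitrary graphs with $O(n)$ edges whose vertices are independently and uniformly relabeled, such as workplaces. For such a layer $\sum_{i<j}(A_a+B_a)(i,j)$ is at most twice the number of edges, so $A_a+B_a\le C/n$ by symmetry.
\end{itemize}

\section{Weighted triangles}

For a triangle $T=\{i,j,k\}$ of $G$, let $w(T)=(d_id_jd_k)^{-1}$. The statistic of~\cite{mls} is
\[
W=\sum_Tw(T).
\]
It is argued there that $W\ge\delta n$ w.h.p.\ in the GIRG and that $W$ is bounded in the IRG. The latter argument bounds the mean by $1/6$ with weights in place of degrees, so we read its conclusion as boundedness in probability. We work with the actual degrees throughout.

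Households of size three already remove the distinction. Add $\lfloor n/3\rfloor$ disjoint triangles to an IRG. The total degree is $O(n)$ w.h.p., so in at least half of these households all degrees are bounded by a constant. Hence $W\ge cn$ w.h.p., as anticipated in~\cite{mls}.

What differs between the two models is how the triangles fit together. Household triangles form separate clumps. Geometric triangles share edges and spread across the whole space, so that any division into small groups should break many of them.

\section{Residual weighted triangles}

Let $s\ge2$. An \emph{$s$-assignment} $y$ gives each edge $e$ of $G$ a vector $y_e\in[0,1]^V$ with
\[
y_e(v)=1\ \text{ for both endpoints $v$ of $e$},\qquad \sum_{v\in V}y_e(v)\le s .
\]
We think of $y_e$ as the membership vector of the community that produced $e$. A triangle is explained to the extent that its three edges name the same community. Accordingly, put
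\[
\osc_y(T)=\max_{e,f\subset T}\|y_e-y_f\|,\qquad \cost(y)=\sum_Tw(T)\osc_y(T),
\]
and define the \emph{residual weighted triangles} by
\begin{equation}
W_s=\min_{y}\cost(y),
\end{equation}
where the minimum is over all $s$-assignments. This is a linear program of polynomial size: introduce a variable $z_T$ with $z_T\ge y_e(v)-y_f(v)$ for all $e,f\subset T$ and $v\in V$, and minimize $\sum_Tw(T)z_T$. Its only inputs are $G$ and $s$. Clearly $W_s$ is nonincreasing in $s$. For $s=2$, the vector $y_e$ must be the indicator of the endpoints of $e$, so $W_2=W$.

\begin{theorem}
Fix $\tau\in(2,3)$, $h_0$, $K$, $d$ and $\gamma\in(1,\infty]$, and let
\[
\theta=\frac{3(\tau-2)}{3-\tau}.
\]
There are constants $c,C>0$ such that the following hold for large $n$.

(a) In every community model, $\E[W_\sigma]\le C$. In particular, $\P(W_s\ge t)\le C/t+\P(\sigma>s)$ for all $s\geq2$ and $t>0$.

(b) In the GIRG, for every sequence $s=s(n)$ with $2\le s\le cn$, w.h.p.
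\[
W_s\ge\begin{cases}c\,n\,s^{-1/d},&d\ge2,\\ c\,n\,s^{-1}(\log s)^{-\theta},&d=1.\end{cases}
\]
This remains true, with $2\theta$ in place of $\theta$, if we add to the GIRG any graph with at most $Kn$ edges that is independent of the positions and the GIRG edges, given the weights.

(c) In the GIRG, $\E[W_s]\le Cns^{-1/d}$ for $2\le s\le n$. If $d=1$ and $\gamma=\infty$, then $\E[W_s]\le Cns^{-1}(\log s)^{-\theta}$.
\end{theorem}

The constant in (a) does not depend on the size or the internal structure of the households. The reason is that a vertex with many household neighbors has many chances to lie in an accidental triangle, but its large degree discounts these triangles by the same factor. The proof is in Appendix~\ref{app:null}.

Parts (b) and (c) describe a surface effect. Dividing the torus into cubes of volume of order $s$ creates a boundary of total area of order $ns^{-1/d}$, and for $d\ge2$ no assignment does better by more than a constant factor. On the circle the boundary consists of points, which can be moved to favorable places. In the threshold model, an arc of length $s$ typically contains a point that is crossed only by edges between vertices of weight above $H\asymp(\log s)^{1/(3-\tau)}$. The triangles cut there have total weight of order $H^{-3(\tau-2)}\asymp(\log s)^{-\theta}$. We prove the upper bounds in Appendix~\ref{app:upper} and the lower bounds in Appendices~\ref{app:links}--\ref{app:cross}.

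\section{Tests for geometry}

The lower bound in (b) diverges for $s\le cn$ when $d\ge2$, and for $s=o(n/(\log n)^\theta)$ when $d=1$. In these ranges, any threshold that diverges more slowly separates the GIRG from all community models with $\sigma\le s$ w.h.p. Some restriction on $\sigma$ is necessary. Indeed, the union of a GIRG and an independent IRG is a GIRG with $O(n)$ added edges, but it is also a mixture of community models, with the GIRG as $F_0$. The admissible community size is therefore optimal up to a constant factor for $d\ge2$, and up to a power of $\log n$ for $d=1$.

The test can be run without knowing any parameter, and there is a version that avoids the linear program. Let $D=\lceil\exp((\log n)^{1/3})\rceil$, and call a triangle \emph{light} if its three degrees are at most $D$. As in clique percolation~\cite{palla}, group the light triangles into clusters by joining two of them when they share an edge. Let $\Gamma$ be the largest number of vertices covered by one cluster. Scanning the neighbor lists of the vertices of degree at most $D$ yields $\Gamma$ in time $O(|E(G)|)+n^{1+o(1)}$.

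\begin{corollary}
Let $s=\lfloor n\exp(-\sqrt{\log n})\rfloor$. In every community model with $\sigma\le s$ w.h.p., we have w.h.p.
\[
W_s<\log n\qquad\text{and}\qquad\Gamma<n/D .
\]
In the GIRG, with or without added edges as in (b), both inequalities fail w.h.p. In the GIRG without added edges, $\log W_s/\log n\to1-1/d$ in probability.
\end{corollary}

The statements on $W_s$ follow from the theorem and Markov's inequality. Those on $\Gamma$ are proved in Appendix~\ref{app:fast}.

\section{Conclusion and discussion}

Weighted triangles detect clustering among vertices of low degree, but do not reveal its cause. Their residual version separates two causes. It stays bounded in community models whose communities have size at most $s$. In GIRGs it is governed by the boundary needed to cut the latent space into pieces of that size. A single network suffices for the test.

Three limitations remain. First, for $d=1$ and finite $\gamma$, our bounds differ by a factor $(\log s)^\theta$, and we have not determined the exact order. Second, community models do not exhaust non-geometric clustering: triadic closure and the models of~\cite{aliakbarisani,catanzaro} are not covered. Third, the results are asymptotic and the constants are not optimized. We have not calibrated the tests at finite $n$ or applied them to data.

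\appendix

\section{Basic estimates}

Throughout the appendices $n$ is large. Dyadic summation in~\eqref{eq:weights} gives, for $t\ge h_0$,
\begin{equation}\label{eq:moments}
\max_ih_i\le n^{1-\eta},\qquad \sum_ih_i^{1+\eta}\le Cn,\qquad \sum_ih_i^2\le Cn^{2-\eta},\qquad
\sum_{h_i>t}h_i\le Cnt^{2-\tau}+n^{1-\eta}.
\end{equation}

We use the following facts on negative association~\cite{dubhashi}. If balls fall independently into bins, the indicators that a given ball lies in a given bin are negatively associated. Increasing events that depend on disjoint sets of these indicators are again negatively associated, and so are decreasing ones. The probability that all such events occur is at most the product of their probabilities, and their number obeys the Chernoff bounds. Thus, if $X$ is a sum of independent or negatively associated indicators, then $\P(X\le\E X/2)\le e^{-\E X/8}$, and hence
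\begin{equation}\label{eq:inverse}
\E[(1+X)^{-3}]\le C(1+\E X)^{-3}.
\end{equation}

In any graph, $w(T)\le\frac13\sum_{i\in T}d_i^{-3}$ and vertex $i$ lies in at most $d_i^2$ triangles. Therefore
\begin{equation}\label{eq:trivial}
\sum_{T\subset U}w(T)\le|U|\qquad\text{for all }U\subset V.
\end{equation}

In the GIRG, $t_{ij}$ is uniform on $[0,n/2^d]$ given $x_i$. Let $g(u)=\min(1,u)^{\min(\gamma,2)}$, so that $p_{ij}\le g(Kh_ih_j/t_{ij})$. Since $\gamma>1$,
\begin{equation}\label{eq:g}
\int_0^\infty g(A/t)\,dt\le CA,\qquad\int_0^\infty t\,g(A/t)^2\,dt\le CA^2 .
\end{equation}
Given $x_i$, the degree $d_i$ is a sum of independent indicators. Each of them has mean at least $ch_i/n$, and by~\eqref{eq:g} their total mean is at most $Ch_i$.

\section{Upper bound for $\E[W_\sigma]$ in community models}\label{app:null}

Assign each edge $e$ to the first layer that contains it, and let $y_e$ be the indicator of its component in that layer. This is a $\sigma$-assignment. Call a triangle \emph{mixed} if its edges are not all assigned to the same layer. Other triangles have $\osc_y(T)=0$, so $W_\sigma$ is at most the total weight $W^{\rm mix}$ of the mixed triangles. We prove that
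\begin{equation}\label{eq:mix}
\E[W^{\rm mix}]\le C .
\end{equation}

\emph{Degrees.} Put $u_i=\max(1,h_i,\deg_0(i))$. We claim that, conditionally on the outcomes of at most three random layers (nonempty outcomes in case II),
\begin{equation}\label{eq:nulldeg}
\E[\max(1,d_i)^{-3}\mid\text{these layers}]\le Cu_i^{-3}.
\end{equation}
Since $d_i\ge\deg_0(i)$, it is enough to obtain the bound $C(1+h_i)^{-3}$.

In case I, let $\xi_a$ be the smallest neighbor of $i$ in $F_a$, if there is one. Let $X$ be the number of distinct vertices among the $\xi_a$ with $a\ge1$. It is a sum of negatively associated indicators. By~\eqref{eq:layers}, the numbers $\lambda_j=\sum_{a\ge1}\P(\xi_a=j)$ satisfy $\lambda_j\le Kh_ih_j/n$ and $\sum_j\lambda_j\ge h_i/K$. Choose a constant $t$ with $\sum_{h_j>t}h_j\le n/(2K^2)$. Then $\sum_{h_j\le t}\lambda_j\ge h_i/(2K)$, and each term of this sum is at most one by~\eqref{eq:moments}. Hence
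\[
\E X\ge\sum_{h_j\le t}(1-e^{-\lambda_j})\ge\frac{h_i}{4K}.
\]
Omitting the conditioned layers gives a count $X'$ that is independent of them and satisfies $X-3\le X'\le d_i$. So~\eqref{eq:inverse} proves the claim.

In case II, the remaining half-edges are paired uniformly. We may assume $h_i>6$. Reveal the partners of free half-edges of $i$ one at a time, for $k=\lfloor(h_i-6)/(8K^2)\rfloor\le n/(8K)$ steps. At every step, at least $n/(2K)$ vertices that have half-edges are still untouched. A new neighbor is therefore found with probability at least $1/(2K^2)$. Thus $d_i$ dominates a binomial variable with parameters $k$ and $1/(2K^2)$, and~\eqref{eq:inverse} applies again.

\emph{Triangles.} In case II we have $B_a=0$ for $a\geq1$, and the first bound in~\eqref{eq:layers} holds with $2K$ in place of $K$. Moreover, up to three given pairs of half-edges are all formed with probability at most twice the product of their individual probabilities. We can therefore treat both cases together.

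Let $M(i,j)=\sum_{a\ge0}[A_a(i,j)+B_a(i,j)]$, with $M(i,i)=0$. Since $\sum_jB_0(i,j)\le\deg_0(i)$,
\[
\sum_jM(i,j)\le2\deg_0(i)+Ch_i\le Cu_i .
\]
Using $h_j\le u_j$, we obtain
\begin{equation}\label{eq:key}
\sum_{i,j}\frac{M(i,j)}{u_iu_j}\,\frac{h_ih_j}{n}\le\sum_i\frac{h_i}{nu_i}\sum_jM(i,j)\le C .
\end{equation}

Suppose that a triangle uses exactly two layers, say $ij\in F_a$ and $ik,jk\in F_b$ with $a\ne b$. Bound $d_k$ from below by $\deg_b(k)$, and apply~\eqref{eq:nulldeg} and H\"older's inequality to $d_i$ and $d_j$. The expected weight of all such triangles is at most
\[
C\sum_{i,j}\frac1{u_iu_j}\sum_{a\ne b}A_a(i,j)B_b(i,j).
\]
At least one of $a,b$ is nonzero, so the inner sum is at most $CM(i,j)h_ih_j/n$, and~\eqref{eq:key} applies.

If a triangle uses three layers, at least two of them are random. Name its vertices so that $ik$ and $jk$ are assigned to random layers. By~\eqref{eq:nulldeg} and H\"older's inequality, the expected weight of these triangles is at most
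\[
C\sum_{i,j,k}\frac{M(i,j)}{u_iu_ju_k}\,\frac{h_ih_k}{n}\,\frac{h_jh_k}{n}\le C\sum_k\frac{h_k}{n}\le C,
\]
again by~\eqref{eq:key}. This proves~\eqref{eq:mix} and part (a).

\section{Upper bound for $\E[W_s]$ in GIRGs}\label{app:upper}

Take any partition of $V$. If an edge $e$ lies inside a part with at most $s$ vertices, let $y_e$ be the indicator of that part. Otherwise let $y_e$ be the indicator of the endpoints of $e$. By~\eqref{eq:trivial},
\begin{equation}\label{eq:partition}
W_s\le\sum_{T\text{ meets two parts}}w(T)+\#\{\text{vertices in parts of size}>s\}.
\end{equation}
Also, condition on the positions of $i,j,k$ and on the event that they form a triangle $T$. Applying~\eqref{eq:inverse} to their numbers of other neighbors, and then H\"older's inequality, gives
\begin{equation}\label{eq:condw}
\E[w(T)\mid x_i,x_j,x_k,\ T\text{ present}]\le\frac{C}{h_ih_jh_k}.
\end{equation}

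\subsection{All dimensions}

Let $\diam T$ be the largest distance between two vertices of $T$. If $jk$ is the shortest side, then $t_{ik}\ge2^{-d}t_{ij}$ and $(\diam T)^d\le2^dt_{ij}$. The variables $t_{ij}$ and $t_{jk}$ are independent. So the expectation of $(\diam T)^d$, on the event that $T$ is present with shortest side $jk$, is at most
\[
\frac{C}{n^2}\int_0^\infty t\,g\Big(\frac{Kh_ih_j}{t}\Big)g\Big(\frac{2^dKh_ih_k}{t}\Big)dt\int_0^\infty g\Big(\frac{Kh_jh_k}{t}\Big)dt\le\frac{C(h_ih_jh_k)^2}{n^2},
\]
by Cauchy--Schwarz and~\eqref{eq:g}. With~\eqref{eq:condw}, summation over $i,j,k$ gives $\E\sum_Tw(T)(\diam T)^d\le Cn$. As $\diam T\le1+(\diam T)^d$, it follows from~\eqref{eq:trivial} that $\E\sum_Tw(T)\diam T\le Cn$.

Partition the torus by a uniformly shifted grid of cubes with volume between $s/2^{d+1}$ and $s/2$. A triangle meets two cubes with probability at most $Cs^{-1/d}\diam T$. By Chernoff's bound and Cauchy--Schwarz, the expected number of vertices in cubes with more than $s$ vertices is at most $Cne^{-cs}$. Now~\eqref{eq:partition} yields $\E[W_s]\le Cns^{-1/d}$.

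\subsection{The threshold model on the circle}

Let $d=1$ and $\gamma=\infty$. By the previous bound, we may assume that $s$ exceeds a large constant. Put
\[
H=(c_0\log s)^{1/(3-\tau)},\qquad\rho=s^{1/4},\qquad\rho_u=\min\{\rho,\ Kh_u\min(h_u,H)\}.
\]
For a point $z$, let $\mathcal E_z$ be the event that $|x_u-z|>\rho_u$ for all $u\in V$. By~\eqref{eq:weights} and~\eqref{eq:moments}, $\sum_u\rho_u\le CnH^{3-\tau}$. For small $c_0$ we thus have
\[
\pi:=\P(\mathcal E_z)\ge\exp\Big(-\frac4n\sum_u\rho_u\Big)\ge s^{-1/4}.
\]
An edge \emph{crosses} $z$ if the shorter arc between its endpoints contains $z$. Let $X_z$ be the total weight of the triangles with an edge crossing $z$. We claim that
\begin{equation}\label{eq:cut}
\E[X_z\mid\mathcal E_z]\le C(\log s)^{-\theta}.
\end{equation}

Given $\mathcal E_z$, the positions are independent, with densities at most $2/n$. At least half of the vertices have bounded weight, and these avoid only an arc of bounded length. So a vertex $i$ at any position still has at least $ch_i-C$ expected neighbors outside a given triple, and~\eqref{eq:condw} remains valid.

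Let $h_i\ge h_j\ge h_k$. For $\{i,j,k\}$ to contribute to $X_z$, we need
\[
|x_k-z|\le3Kh_ih_k,\qquad|x_i-x_k|\le Kh_ih_k,\qquad|x_j-x_k|\le Kh_jh_k .
\]
These hold with conditional probability at most $C(h_ih_jh_k)^2/n^3$. The expected contribution of the triple is therefore at most $Ch_ih_jh_k/n^3$.

Next, consider an edge $uv$ of length at most $\rho$ that crosses $z$, with $h_u\ge h_v$. If $h_v\le H$, then $|x_u-z|\le\min(\rho,Kh_uh_v)\le\rho_u$, which $\mathcal E_z$ excludes. In a contributing triangle of diameter at most $\rho$, every vertex is an endpoint of a crossing edge, so all three weights exceed $H$. In a triangle of larger diameter, $h_i>(\rho/K)^{1/2}$. By~\eqref{eq:moments}, the two kinds contribute at most
\[
C(H^{2-\tau}+n^{-\eta})^3+C(\rho^{(2-\tau)/2}+n^{-\eta})\le C(\log s)^{-\theta},
\]
which is~\eqref{eq:cut}.

Divide the circle into $\lceil6n/s\rceil$ equal arcs. In each arc, fix $k=\lceil\sqrt s\rceil$ candidate points at mutual distances larger than $2\rho$. Their events $\mathcal E_z$ are negatively associated. Call the arc successful if at least $k\pi/2$ of these events occur. This fails with probability at most $\exp(-s^{1/4}/8)$. In each successful arc, select the candidate that minimizes $X_z$ among those for which $\mathcal E_z$ occurs. The selected value is at most $\frac2{k\pi}\sum_zX_z\ind_{\mathcal E_z}$, whose mean is at most $C(\log s)^{-\theta}$.

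Partition the vertices by cutting the circle at the selected points. The first term of~\eqref{eq:partition} has mean at most $Cns^{-1}(\log s)^{-\theta}$. A vertex can lie in a part of size larger than $s$ only if an arc next to its own is unsuccessful, or if these three arcs contain more than $s$ vertices. The three arcs contain at most $s/2$ vertices on average. By Chernoff's bound and Cauchy--Schwarz, the second term of~\eqref{eq:partition} has mean at most $Cn\exp(-cs^{1/4})$. This proves part (c).

\section{Good links and their concentration}\label{app:links}

Let $J$ be the added graph in part (b), possibly empty. We condition on $J$. The results of this appendix use only the edges of the GIRG, except that $w(T)$ is computed from the degrees in the union with $J$.

\subsection{Cells, cores and links}

Choose a constant $\lambda$ with $K\lambda^{1-\tau}\le1/(2K)$. Let $V(H)$ be the set of vertices with weight in $[H,\lambda H)$ and degree at most $8K^2H^{\tau-1}$ in $J$. For $h_0\le H\le\sqrt n/\lambda$, condition~\eqref{eq:weights} and the bound on the number of edges of $J$ give $|V(H)|\ge nH^{1-\tau}/(4K)$.

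A \emph{cell} is a dyadic cube of the torus whose side $\ell$ is at least $\ell_0$ and at most a fixed power of $\log n$. Here $\ell_0$ is a dyadic side length within a factor two of a large constant. Cells of side $\ell_0$ are \emph{base cells}. For side $\ell$, set
\[
H=\big(K(2\ell)^d\big)^{1/2},\qquad N=\Big\lfloor\frac{\ell^dH^{1-\tau}}{8K}\Big\rfloor\asymp H^{3-\tau}.
\]
The \emph{core} $S(Q)$ of a cell $Q$ consists of the $N$ vertices of $V(H)$ in $Q$ with the smallest labels, provided that there are so many.

A \emph{link} $QQ'$ of side $\ell$ joins a cell $Q$ of side $\ell$ either to a cell of the same side with which it shares a face (a horizontal link), or to its dyadic parent (a vertical link). By~\eqref{eq:girg}, any two vertices of $S(Q)\cup S(Q')$ are adjacent with probability at least $1/K$, given the positions. Let $\Delta=C_0H$ if $d=1$, where $C_0$ is a large constant, and $\Delta=H^4$ if $d\ge2$. The link is \emph{good} if
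\begin{itemize}
\item[(G1)] both cores exist;
\item[(G2)] every set of at most four vertices of $S(Q)\cup S(Q')$ has at least $N/(2K^4)$ common neighbors in each of the two cores;
\item[(G3)] every vertex of the two cores has degree at most $\Delta$ in the GIRG.
\end{itemize}
There is a constant $c_1>0$ such that, for large $\ell_0$,
\begin{equation}\label{eq:bad}
\P(\text{a given link of side $\ell$ is not good})\le e^{-c_1N(\ell)}.
\end{equation}
Indeed, Chernoff's bound shows that (G1) fails with probability at most $2e^{-cN}$. Given positions for which (G1) holds, it shows that (G2) fails with probability at most $CN^4e^{-cN}$. Finally, given its position, a vertex of weight at most $2^{d/2}\lambda H$ has degree above $\Delta$ with probability at most $e^{-H}$. So (G3) fails with probability at most $C\ell^de^{-H}$, and $N\le CH$.

\subsection{The cost of a good link}

Let $y$ be any $s$-assignment. Call a cell \emph{occupied} if its core exists and contains an edge. Both cells of a good link are occupied. Independently for each occupied cell $Q$, choose a uniform edge $e_Q$ in its core and put $Y_Q=y_{e_Q}$. For other cells put $Y_Q=0$.

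If $Q'$ is occupied and $v$ is an endpoint of $e_{Q'}$, then $\|Y_Q-Y_{Q'}\|\ge1-Y_Q(v)$. Hence, for every cell $Q$ and every family $\mathcal U$ of disjoint occupied cells,
\begin{equation}\label{eq:spread}
\sum_{Q'\in\mathcal U}\|Y_Q-Y_{Q'}\|\ge|\mathcal U|-s .
\end{equation}
We call $\|Y_Q-Y_{Q'}\|$ the \emph{length} of the link $QQ'$.

\begin{lemma}\label{lem:link}
For every $y$ and every cell side $L$, the edges $e_Q$ can be chosen so that the total length $\Lambda$ of all good links of side at most $L$ satisfies $\Lambda\le C\Phi(L)\cost(y)$. For $d=1$ we can take $\Phi(L)=N(L)^\theta$ if $J$ is empty, and $\Phi(L)=N(L)^{2\theta}$ in general. For $d\ge2$ we can take $\Phi(L)=H(L)^{12}$.
\end{lemma}

\begin{proof}
Let $QQ'$ be good, and write $e_Q=ij$ and $e_{Q'}=i'j'$ with random orientations. Choose $u$ uniformly among the common neighbors of $i,j,i',j'$ in $S(Q)$. Then choose $v$ uniformly among the common neighbors of $i,i',u$ in $S(Q)$. Consecutive edges of the sequence
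\begin{equation}\label{eq:chain}
ij,\quad iu,\quad uv,\quad i'u,\quad i'j'
\end{equation}
lie in the triangles $iju$, $iuv$, $i'uv$ and $i'j'u$. So $\|Y_Q-Y_{Q'}\|$ is at most the sum of $\osc_y$ over these four triangles.

By (G2), each of the pairs $(i,j)$ and $(i',j')$ takes any given value with probability at most $CN^{-2}$. Each of $i,i'$ does so with probability at most $C/N$, as do $u$ and $v$ given the earlier choices. Thus each of the four triangles equals a given triangle with probability at most $CN^{-3}$.

Let $\Delta'=\Delta$ if $J$ is empty, and $\Delta'=\Delta+CH^{\tau-1}$ otherwise. Triangles in the two cores have $w(T)\ge\Delta'^{-3}$. Averaging over our random choices gives
\[
\E\|Y_Q-Y_{Q'}\|\le C\Big(\frac{\Delta'}{N}\Big)^3\sum_{T\subset S(Q)\cup S(Q')}w(T)\osc_y(T).
\]
For $d=1$, the ratio $\Delta'/N$ is at most $CH^{\tau-2}$ if $J$ is empty and $CH^{2\tau-4}$ in general. For $d\geq2$ it is at most $CH^4$. So $(\Delta'/N)^3\le C\Phi(L)$. A vertex belongs to $V(H(\ell))$ for a bounded number of dyadic $\ell$, so each triangle is counted for a bounded number of links. Sum over the links, and fix a choice for which $\Lambda$ is at most its mean.
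\end{proof}

\subsection{Concentration}

\begin{lemma}\label{lem:conc}
Let $\kappa=\eta/5$. Consider at least $n^{1-\kappa}$ regions of the torus, with each point in a bounded number of them. Attach to each region an event determined by the labels, positions, GIRG degrees and mutual edges of the vertices in it. With probability $1-O(n^{-\kappa})$, the fraction of these events that occur is within $n^{-\kappa}$ of its mean.
\end{lemma}

\begin{proof}
Generate the edges from independent uniform variables $U_{uv}$, $u<v$. The blocks $(x_v,(U_{uv})_{u<v})$ are independent. Resampling block $v$ affects only the regions that contain $v$ or one of its neighbors, before or after the change. By the Efron--Stein inequality~\cite{blm}, the number of events that occur has variance at most
\[
C\sum_v\E(1+d_v)^2\le C\sum_vh_v^2\le Cn^{2-\eta}.
\]
Apply Chebyshev's inequality with deviation $n^{1-2\kappa}$.
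\end{proof}

\section{Lower bound for $W_s$ in GIRGs}\label{app:lower}

We now prove part (b). The events used below concern only which links are good, so they do not depend on the assignment. We take $y$ optimal and $Y$ as in Lemma~\ref{lem:link}.

\subsection{Dimension one}

Choose $\ell_0$ so large that $\sum_{\ell\ge\ell_0}e^{-c_1N(\ell)}\le1/16$, the sum being over dyadic sides. Let $L\ge\ell_0$ be the smallest dyadic side with $e^{-c_1N(L)}\le1/(64s^2)$. Then $N(L)\le C\log s$. Divide the circle into dyadic \emph{windows} of length $R$, the smallest dyadic length that is at least $\max(4s\ell_0,2L)$. We have $R\asymp s$ and $R/L\le8s$. Also $R\le n/2$ if $s\le cn$ with $c$ small.

Call a base cell \emph{attached} if all vertical links between it and its ancestor of side $L$ are good. Apply Lemma~\ref{lem:conc} to the vertical links of each of the $O(\log\log n)$ sides below $L$. By~\eqref{eq:bad}, w.h.p.\ at most $1/8$ of the base cells are not attached. Then in at least $3/4$ of the windows, at least half of the base cells are attached.

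A given window contains a horizontal link of side $L$ that is not good with probability at most $1/(8s)\le1/16$. W.h.p.\ at most $1/4$ of the windows do so. This follows from Lemma~\ref{lem:conc} if $s\le n^{\kappa/2}$, and from Markov's inequality otherwise.

Hence w.h.p.\ at least half of the windows contain $2s$ occupied base cells that are connected to each other by good links inside the window. By~\eqref{eq:spread}, two of these cells satisfy $\|Y_Q-Y_{Q'}\|\ge1/2$. By the triangle inequality, the good links of side at most $L$ in that window have total length at least $1/2$. So $\Lambda\ge n/(4R)\ge cn/s$. Since $N(L)\le C\log s$, Lemma~\ref{lem:link} gives the stated bounds.

\subsection{Higher dimensions}

Let $d\ge2$ and $\varepsilon=1/(12d)$. We use only base cells and the horizontal links between them, and take $L=\ell_0$. A \emph{window} is now a dyadic cube of $r^d$ base cells. A \emph{slice} is an $r\times r$ array of cells in a window, obtained by fixing all but two coordinates. A slice is \emph{good} if, in each of its two directions, it has at least $(1-\varepsilon)r$ cell-disjoint crossings made of good links. The next lemma is proved in Appendix~\ref{app:cross}.

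\begin{lemma}\label{lem:slice}
If $\ell_0$ is large enough, a given slice fails to be good with probability at most $\delta(r)$, where $\delta$ does not depend on $n$ and $\delta(r)\to0$ as $r\to\infty$.
\end{lemma}

Choose $r_0\geq2$ with $\delta(r)\le\varepsilon/2$ for all $r\ge r_0$. Let $r$ be the smallest power of two with $r\ge r_0$ and $r^d\ge4s$. Then $r\asymp s^{1/d}$, and the windows fit in the torus if $s\le cn$. W.h.p., for each pair of coordinates, at most a fraction $\varepsilon$ of the slices is not good. As before, this follows from Lemma~\ref{lem:conc} if $s\le n^{\kappa/2}$, and from Markov's inequality otherwise. We fix a graph with this property. All remaining expectations refer to randomly chosen cells.

Consider a good slice whose good links have total length $\Lambda'$. Select $r$ cells on each of its left--right crossings. One of its top--bottom crossings has length at most $2\Lambda'/r$, and this crossing meets every left--right crossing. Let $Z,Z'$ be independent uniform cells of the slice. Both are selected with probability at least $1-2\varepsilon$. In that case they are joined through their own crossings and the short top--bottom one. The length of the crossing of $Z$, taken to be zero if $Z$ is not selected, has mean at most $\Lambda'/r$. All distances are at most one, so
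\begin{equation}\label{eq:slice}
\E\|Y_Z-Y_{Z'}\|\le2\varepsilon+4\Lambda'/r .
\end{equation}

Let $Z_0$ be uniform among all $n_0=n/\ell_0^d$ base cells. For $k=1,\dots,d-1$, obtain $Z_k$ from $Z_{k-1}$ by resampling coordinates $k$ and $k+1$ uniformly within the window. Then $Z_{k-1}$ and $Z_k$ are independent uniform cells of a slice that is uniform among the $n_0/r^2$ slices in these coordinates. By~\eqref{eq:slice},
\[
\E\|Y_{Z_0}-Y_{Z_{d-1}}\|\le(d-1)\big(3\varepsilon+4r\Lambda/n_0\big).
\]
On the other hand, given $Z_0$, the cell $Z_{d-1}$ is uniform in the window. Overall it is occupied with probability at least $1-2\varepsilon$, because the selected cells of good slices are occupied. By~\eqref{eq:spread},
\[
\E\|Y_{Z_0}-Y_{Z_{d-1}}\|\ge1-2\varepsilon-s/r^d\ge\tfrac34-2\varepsilon .
\]
Comparing the two bounds gives $\Lambda\ge n_0/(8dr)\ge cns^{-1/d}$. Since $\Phi(\ell_0)$ is bounded, Lemma~\ref{lem:link} completes the proof of part (b).

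\section{Crossings of slices}\label{app:cross}

Good links are not finitely dependent, because one hub raises the degrees in a large region. We first prove a crossing estimate that allows obstacles of all sizes. Its proof follows the approach through greedy lattice animals of~\cite{martin,gouere}.

\begin{lemma}\label{lem:perc}
Let $\alpha,\varepsilon>0$, and let $r$ be a power of two. Some dyadic squares of an $r\times r$ array of cells are marked at random. Suppose that, for all $j\geq0$ and $k\geq1$, any $k$ given squares of side $2^j$ are all marked with probability at most $(p2^{-\alpha j})^k$. If $p$ is small enough in terms of $\alpha$ and $\varepsilon$, then with probability tending to one as $r\to\infty$, uniformly over such markings, there are at least $(1-\varepsilon)r$ disjoint left--right crossings that avoid all marked squares.
\end{lemma}

\begin{proof}
A $*$-path is a self-avoiding path of cells in which diagonal steps are allowed. Let $M_j$ be the largest number of marked squares of side $2^j$ met by a $*$-path of $r$ cells. Put $m_j=\lceil m2^{\alpha j/4}\rceil$, where $m\geq1$ is so large that $\sum_j1/m_j\le\varepsilon$. Put $b_j=2^jm_j$ and $q_j=\lceil r/b_j\rceil$.

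Tile the array by blocks of side $b_j$, and record the blocks containing cells number $1,b_j+1,\dots,(q_j-1)b_j+1$ of the path. Consecutive blocks are equal or touch, so there are at most $q_j^29^{q_j}\le36^{q_j}$ possible records. The path stays within the recorded blocks and their neighbors, which contain at most $9q_jm_j^2$ dyadic squares of side $2^j$. For small $p$, therefore,
\[
\P(M_j\ge q_j)\le36^{q_j}\binom{9q_jm_j^2}{q_j}(p2^{-\alpha j})^{q_j}
\le\big(900m_j^2p2^{-\alpha j}\big)^{q_j}\le\big(2^{-1-\alpha j/2}\big)^{q_j}.
\]
The sum over $j$ tends to zero as $r\to\infty$, by dominated convergence. So with probability tending to one, $M_j\le q_j-1<r/b_j$ for all $j$, and then $\sum_j2^jM_j\le\varepsilon r$.

Call a cell free if it lies in no marked square, and suppose that there are fewer than $(1-\varepsilon)r$ disjoint crossings of free cells. By Menger's theorem, a set of fewer than $(1-\varepsilon)r$ free cells meets all crossings of free cells. By planar duality, some top--bottom $*$-path then has fewer than $(1-\varepsilon)r$ free cells. Take a shortest such path. It has at most $2^j$ cells in any marked square of side $2^j$, since otherwise we could shorten it inside that square between its first and last visit. Among its first $r$ cells, at most $\sum_j2^jM_j\le\varepsilon r$ are therefore not free. This is a contradiction.
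\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slice}]
Write $H$ and $N$ for their values at side $\ell_0$, so that $\ell_0^d\asymp H^2$. Let $\beta=\min(\gamma,1+\eta)$ and $\alpha=d(\beta-1)/2$. For a dyadic cube $P$ of side $2^j\ell_0$, $j\geq0$, let $|P|$ be its volume and $P^+$ the union of $P$ with all touching dyadic cubes of that side. Mark $P$ if
\[
\Psi(P):=\sum_{u:\,x_u\in P^+}h_u^\beta>H2^{\alpha j}|P| .
\]
By~\eqref{eq:moments} and Markov's inequality, this has probability at most $CH^{-1}2^{-\alpha j}$. Among any $k$ cubes of the same side, at least $k/5^d$ have pairwise disjoint sets $P^+$. By negative association, all $k$ are marked with probability at most $(CH^{-1}2^{-\alpha j})^{k/5^d}$.

Suppose that none of the dyadic cubes $Q=P_0\subset P_1\subset\cdots$ containing a base cell $Q$ is marked, and let $v\in S(Q)$. A vertex in $P_j^+\setminus P_{j-1}^+$ has distance at least $2^{j-1}\ell_0$ from $v$. By~\eqref{eq:girg}, the expected GIRG degree of $v$ given all positions is at most
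\[
C\Psi(P_0)+C\sum_{j\ge1}\Big(\frac{H}{|P_j|}\Big)^\beta\Psi(P_j)
\le CH^3+CH^{1+\beta}\sum_{j\ge1}2^{-\alpha j}\le CH^3\le\frac{H^4}{12},
\]
provided that $\ell_0$ is large.

We mark a base cell $Q$ in three further situations, and bound the probability that $k$ given cells are all in that situation.
\begin{itemize}
\item[(i)] Its core does not exist. By negative association, the probability is at most $e^{-cNk}$.
\item[(ii)] Some horizontal link at $Q$ satisfies (G1) but not (G2). Given the positions, these events are independent for cells with disjoint $Q^+$. The probability is at most $(CN^4e^{-cN})^{k/5^d}$.
\item[(iii)] Some vertex of its core has GIRG degree above $H^4$, although its expected degree given the positions is at most $H^4/12$. Condition on the positions and choose such a vertex in each cell, in at most $N^k$ ways. The number of edges incident to the chosen vertices is a sum of independent indicators with mean at most $kH^4/12$, and it has to exceed $kH^4/2$. By Chernoff's bound, the probability is at most $N^k2^{-kH^4/2}$.
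\end{itemize}
A base cell thus has four possible reasons to be marked. If $k$ cells are marked, at least $k/4$ of them share a reason, and there are at most $4^k$ ways to assign the reasons. Hence the marks induced on a slice satisfy the hypothesis of Lemma~\ref{lem:perc} with exponent $\alpha/5^d$, and with $p\to0$ as $\ell_0\to\infty$.

The probability that the slice lies in a marked cube of side larger than $r\ell_0$ is at most $Cr^{-\alpha}$. Two adjacent base cells that lie in no marked cube form a good link. Applying Lemma~\ref{lem:perc} in both directions finishes the proof.
\end{proof}

\section{Clusters of light triangles}\label{app:fast}

In a community model, assign the edges to communities as in Appendix~\ref{app:null}. List the triangles of a cluster so that each one after the first shares an edge with an earlier one. The first edge accounts for one community. A triangle that is not mixed adds no further community, and a mixed one adds at most two. Every light triangle has weight at least $D^{-3}$, so
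\[
\Gamma\le(1+2D^3W^{\rm mix})\,\sigma .
\]
If $\sigma\le n\exp(-\sqrt{\log n})\le n/D^5$, then $\Gamma\ge n/D$ forces $W^{\rm mix}\ge D/4$. By~\eqref{eq:mix}, this has probability $O(1/D)$.

In the GIRG, take the smallest dyadic side $\ell$ with $e^{-c_1N(\ell)}\le n^{-2}$. It is bounded by a power of $\log n$. By~\eqref{eq:bad}, w.h.p.\ all horizontal links of side $\ell$ are good. All vertices in the cores of these cells then have degree at most $D$, even with the edges of $J$. By~\eqref{eq:chain}, any two edges in adjacent cores belong to the same cluster. So one cluster meets every cell of side $\ell$, and $\Gamma\ge n/\ell^d\ge n/D$.

\end{document}
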